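\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Optimal rates for inconsistent feasibility in uniformly smooth spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sipo\c s has given a uniform rate of asymptotic regularity for compositions of averaged mappings on a Hilbert space, each having approximate fixed points. We show that such a rate exists in a Banach space $X$ if and only if $X$ is uniformly smooth. Our rate has order $\delta_{X^*}(c\eps)^{-2}$ when each mapping has a fixed point, and this is optimal for every modulus of convexity $\delta_{X^*}$, up to equivalence. We also treat firmly nonexpansive mappings. For a modulus of power type $s$, the optimal degree of the rate is $2s$ for averaged mappings and $s^2$ for firmly nonexpansive ones.
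\end{abstract}

\section{Introduction}\label{intro}

A self-mapping $R$ of a subset of a normed space is {\it asymptotically regular}, in the terminology of \cite{BroPet66}, if
$$\lim_{n\to\infty}\|R^nx-R^{n+1}x\|=0$$
for every starting point $x$. The property makes sense, and may hold, even when $R$ has no fixed point and its orbits are unbounded.

This is what happens in {\it inconsistent feasibility}, where one projects cyclically onto finitely many closed convex subsets of a Hilbert space which need not meet. Bauschke \cite{Bau03} proved that the composition of the projections is asymptotically regular, settling the zero displacement conjecture of \cite{BauBorLew97}. The projections may be replaced by firmly nonexpansive mappings \cite{BauMarMofWan12} and, as follows from the work of Bauschke and Moursi \cite{BauMou20}, by averaged mappings, provided that each of them has approximate fixed points. All these proofs rest on the theory of monotone operators in Hilbert space.

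A {\it rate of asymptotic regularity} for $(R^nx)$ is a function $\Sigma$ such that $\|R^nx-R^{n+1}x\|\leq\eps$ whenever $\eps>0$ and $n\geq\Sigma(\eps)$. By proof mining, Kohlenbach \cite{Koh19} found rates for projections and firmly nonexpansive mappings. Sipo\c s found one for $m$ averaged mappings \cite[Theorem 2.8]{Sip22}, and later for supercoercively super strongly nonexpansive mappings \cite{Sip23}, again in Hilbert space. The rate in \cite{Sip22} is uniform: it depends only on the averaging constants, on bounds for $\|x\|$ and $\|x-Rx\|$, and on a function $K$ bounding the norms of approximate fixed points of the factors. For constant $K$, its defining recursion gives degree $3\cdot2^{m-1}+2$ in $1/\eps$. Outside Hilbert space, the published rates for compositions that we know of assume a fixed point, either common to the factors or of the composition; see e.g. \cite{AriLopNic15,Koh16,KohLopNic17}. Products of {\it linear} contractive projections in uniformly smooth spaces were studied by Badea and Lyubich \cite{BadLyu10} and, quantitatively, by Badea and Seifert \cite{BadSei17}.

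In this paper, we determine the Banach spaces in which the theorem of \cite{Sip22} holds, and how the rate depends on their geometry. A uniform rate exists precisely when the space $X$ is uniformly smooth; no convexity property of its norm is needed. For constant $K$, and with the other parameters fixed, our rate is
$$O\left(\delta_{X^*}(c\eps)^{-2}\right),$$
where $\delta_{X^*}$ is the modulus of convexity of the dual. If $\delta_{X^*}(t)\geq ct^s$, the degree is thus $2s$, whatever the value of $m$ (Hilbert spaces have $s=2$). A second rate, $O(m^{s^2-1}\eps^{-s^2})$ in this situation, also allows firmly nonexpansive factors, which in a Banach space need not be averaged. Both degrees are optimal. Hence, for $s>2$, the two classes of mappings have different worst-case behaviour.

We borrow from \cite{BadLyu10,BadSei17} the idea of working in the uniformly convex dual. Nonlinear mappings have no adjoints, so we pull functionals back along one pair of points at a time (Proposition~\ref{prop-dual}). This bounds the growth of the orbits (Proposition~\ref{prop-growth}). We then turn a growth bound into a bound on single steps in two ways. Proposition~\ref{prop-walk} adapts to unbounded orbits the recursive estimates of Baillon and Bruck \cite{BaiBru96} and their random walk interpretation by Cominetti, Soto and Vaisman \cite{ComSotVai14}. Proposition~\ref{prop-block} is a dual counterpart of an argument of Bruck and Reich \cite{BruRei77} which was made quantitative in \cite{Koh19}. The rates are collected in Theorem~\ref{thm-main}, and Section~\ref{sec:lower} contains the matching lower bounds.

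\section{Main results}\label{sec:main}

We first fix the terminology. Banach spaces are real and of dimension at least $2$, and $0\in\N$. The {\it modulus of convexity} of a Banach space $Y$ is given, for $t\in(0,2]$, by
$$\delta_Y(t):=\inf\left\{1-\tfrac12\|y+z\| \ :\ \|y\|,\|z\|\leq1,\ \|y-z\|\geq t\right\}.$$
We use the following classical facts, found in \cite[Section 1.e]{LinTza79}. The function $\delta_Y(t)/t$ is nondecreasing, and $\delta_Y(t)\leq1-\sqrt{1-t^2/4}\leq t^2/4$. A Banach space $X$ is {\it uniformly smooth} if and only if $\delta_{X^*}(t)>0$ for all $t$.

We call $\eta:(0,2]\to(0,1]$ a {\it dual modulus} for $X$ if $\eta\leq\delta_{X^*}$ and $\eta(t)/t$ is nondecreasing. Then $t/\eta(t)\geq2$ for all $t$. Every uniformly smooth space has the dual modulus $\delta_{X^*}$. Hilbert spaces have the dual modulus $t^2/8$, and $L^q$, for $1<q<\infty$, has one of the form $c_qt^s$ with $s=\max(2,q/(q-1))$.

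Let $C\subseteq X$ be nonempty and convex, and let $R:C\to C$. For $\alpha\in(0,1)$, $R$ is {\it $\alpha$-averaged} if $R=(1-\alpha)id+\alpha T$ for some nonexpansive (i.e. $1$-Lipschitz) $T:C\to X$. It is then $\alpha'$-averaged for each $\alpha'\in[\alpha,1)$. If $R_i=(1-\alpha_i)id+\alpha_iT_i$, then
$$R_2\circ R_1=(1-\alpha_1)(1-\alpha_2)id+(1-\alpha_2)\alpha_1T_1+\alpha_2T_2\circ R_1.$$
By induction, a composition of $\alpha_i$-averaged mappings is therefore $\alpha$-averaged, where
\begin{equation}\label{eq-alpha}
1-\alpha=\prod_i(1-\alpha_i).
\end{equation}
Following Bruck \cite{Bru73}, $R$ is {\it firmly nonexpansive} if for all $x$, $y\in C$ and $t\in[0,1]$,
$$\|Rx-Ry\|\leq\|(1-t)(Rx-Ry)+t(x-y)\|.$$
Examples are resolvents of accretive operators and sunny nonexpansive retractions. A linear contractive projection $P$ is firmly nonexpansive, because $P((1-t)Pz+tz)=Pz$.

Finally, $K:(0,\infty)\to(0,\infty)$ is an {\it approximate fixed point bound} for $R_1,\ldots,R_m:C\to C$ if, given $i$ and $\eps>0$, some $p\in C$ satisfies $\|p\|\leq K(\eps)$ and $\|p-R_ip\|\leq\eps$. The point $p$ may depend on $i$.

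\begin{lemma}\label{l-uc}
Let $X$ be a Banach space with dual modulus $\eta$. Then for all $\tau\in(0,2]$ and $f$, $h\in X^*$ with $\|h\|\leq\|f\|$,
$$\|f-h\|\leq\tau\|f\|+\frac{\tau}{\eta(\tau)}\left(\|f\|-\tfrac12\|f+h\|\right).$$
\end{lemma}

\begin{proof}
We may assume that $\|f\|=1$ and that $t:=\|f-h\|>\tau$. Then $1-\frac12\|f+h\|\geq\eta(t)\geq t\eta(\tau)/\tau$.
\end{proof}

The next notion plays the role that strong nonexpansiveness of the adjoint has for linear operators.

\begin{definition}
Let $X$ be a Banach space with dual modulus $\eta$, $C\subseteq X$ be nonempty and convex, and $m$, $\kappa\geq1$. A mapping $R:C\to C$ is {\bf dually strongly nonexpansive} with constants $(m,\kappa)$ if for all $x$, $y\in C$ and $f\in X^*$ there is a $g\in X^*$ such that $g(x-y)=f(Rx-Ry)$, $\|g\|\leq\|f\|$ and, for all $\tau\in(0,2]$,
\begin{equation}\label{eq-dual}
\|f-g\|\leq m\tau\|f\|+\frac{\kappa\tau}{\eta(\tau)}(\|f\|-\|g\|).
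\end{equation}
We call such a $g$ a {\bf pullback} of $f$ under $R$ at $(x,y)$.
\end{definition}

Taking $f$ to norm $Rx-Ry$ shows that such a mapping is nonexpansive.

\begin{proposition}\label{prop-dual}
Let $X$ be a Banach space with dual modulus $\eta$ and $C\subseteq X$ be nonempty and convex.
\begin{enumerate}[(i)]
\item An $\alpha$-averaged $R:C\to C$ is dually strongly nonexpansive with constants $(1,1/(1-\alpha))$.
\item A firmly nonexpansive $R:C\to C$ is dually strongly nonexpansive with constants $(1,1)$.
\item If $R_1,\ldots,R_m:C\to C$ are dually strongly nonexpansive with constants $(1,\kappa)$, then $R_m\circ\ldots\circ R_1$ is so with constants $(m,\kappa)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $x$, $y\in C$ and $f\in X^*$. In (i) and (ii), put $z:=x-y$ and $w:=Rx-Ry$.

(i) If $z=0$, take $g:=f$. Otherwise, write $R=(1-\alpha)id+\alpha T$ with $T$ nonexpansive, choose $j\in X^*$ with $\|j\|=1$ and $j(z)=\|z\|$, and put
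$$h:=\frac{f(Tx-Ty)}{\|z\|}\,j,\qquad g:=(1-\alpha)f+\alpha h.$$
Then $\|h\|\leq\|f\|$, $\|g\|\leq\|f\|$ and $g(z)=f(w)$. Let $\nu:=\min(\alpha,1-\alpha)$. The functional $g$ is a convex combination of $(f+h)/2$, with weight $2\nu$, and one of $f$, $h$. Thus
$$\|f\|-\|g\|\geq2\nu\left(\|f\|-\tfrac12\|f+h\|\right).$$
Since $\|f-g\|=\alpha\|f-h\|$ and $\alpha/(2\nu)\leq1/(1-\alpha)$, Lemma~\ref{l-uc} gives \eqref{eq-dual}.

(ii) If $w=0$, take $g:=0$, which works because $\tau/\eta(\tau)\geq2$. Otherwise, the segment from $w$ to $z$ misses the open ball of radius $\|w\|$ around $0$. By separation, there is a $j\in X^*$ with $\|j\|=1$ and $j(z)\geq j(w)=\|w\|$. Choose $\sigma\in\{-1,1\}$ with $\sigma f(w)=|f(w)|$ and put
$$g:=\frac{f(w)}{j(z)}\,j,\qquad h:=\sigma\|f\|\,j.$$
Then $g(z)=f(w)$, $\|g\|\leq|f(w)|/\|w\|\leq\|f\|$ and $\|h-g\|=\|f\|-\|g\|$. Also,
$$\|f+h\|\geq\frac{\sigma(f+h)(w)}{\|w\|}=\frac{|f(w)|}{\|w\|}+\|f\|\geq\|g\|+\|f\|.$$
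By Lemma~\ref{l-uc},
$$\|f-g\|\leq\|f-h\|+\|h-g\|\leq\tau\|f\|+\left(\frac{\tau}{2\eta(\tau)}+1\right)(\|f\|-\|g\|),$$
and it remains to use that $1\leq\tau/(2\eta(\tau))$.

(iii) Pull $f$ back successively under $R_m,\ldots,R_1$, at the corresponding intermediate images of $(x,y)$, and add the $m$ instances of \eqref{eq-dual}. All the norms are at most $\|f\|$, and their differences telescope.
\end{proof}

We now bound the growth of the orbits. This replaces the rectangularity argument of \cite{BauMou20,Sip22}, and it handles all the factors at once.

\begin{proposition}\label{prop-growth}
Put, for all suitable $\eta$, $m$, $\kappa$, $K$, all $b\geq0$ and all $\eps>0$,
$$\Theta(\eta,m,\kappa,K,b,\eps):=1+\frac{2b}\eps+\frac{\kappa}{4m\,\eta\left(\min\left(2,\frac{\eps}{4mK(\eps/(4m))}\right)\right)}.$$
Let $X$ be a Banach space with dual modulus $\eta$ and $C\subseteq X$ be nonempty and convex. Let $R_1,\ldots,R_m:C\to C$ be dually strongly nonexpansive with constants $(1,\kappa)$ and have the approximate fixed point bound $K$. Put $R:=R_m\circ\ldots\circ R_1$.

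Then for all $x\in C$ with $\|x\|\leq b$, all $\eps>0$ and all $l\in\N$,
$$\|R^lx-x\|\leq\eps\left(\Theta(\eta,m,\kappa,K,b,\eps)+\frac l2\right).$$
\end{proposition}

\begin{proof}
Put
$$k:=K\left(\frac\eps{4m}\right),\qquad\tau:=\min\left(2,\frac\eps{4mk}\right),\qquad r:=\frac{\kappa\eps}{4m\,\eta(\tau)},$$
and choose $p_i\in C$ with $\|p_i\|\leq k$ and $\|p_i-R_ip_i\|\leq\eps/(4m)$.

Let $y_0\in C$ and $y_i:=R_iy_{i-1}$ for $1\leq i\leq m$. Choose $f_m\in X^*$ of norm $1$ with $f_m(y_m)=\|y_m\|$. For $i=m,\ldots,1$, let $f_{i-1}$ be a pullback of $f_i$ under $R_i$ at $(y_{i-1},p_i)$. Then $\|f_0\|\leq\ldots\leq\|f_m\|=1$ and $f_{i-1}(y_{i-1}-p_i)=f_i(y_i-R_ip_i)$. Using \eqref{eq-dual} and $k\tau\leq\eps/(4m)$, we get that
\begin{align*}
f_i(y_i)-f_{i-1}(y_{i-1})&=(f_i-f_{i-1})(p_i)+f_i(R_ip_i-p_i)\\
&\leq\frac\eps{4m}+r(\|f_i\|-\|f_{i-1}\|)+\frac\eps{4m}.
\end{align*}
Summing over $i$,
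$$\|Ry_0\|\leq\|f_0\|\|y_0\|+(1-\|f_0\|)r+\frac\eps2\leq\max(\|y_0\|,r)+\frac\eps2.$$
As $y_0$ was arbitrary, induction gives $\|R^lx\|\leq\max(b,r)+l\eps/2$. Hence $\|R^lx-x\|\leq2b+r+l\eps/2$.
\end{proof}

The next proposition needs no assumption on the space. Its case $\gamma=0$ is, up to the constant, the estimate of \cite{BaiBru96}. What we need is that a linear drift of the orbit enters the bound only through its speed.

\begin{proposition}\label{prop-walk}
Let $X$ be a Banach space, $C\subseteq X$ be convex and $R:C\to C$ be $\alpha$-averaged. Let $x\in C$ and $D$, $\gamma\geq0$ be such that $\|R^lx-x\|\leq D+l\gamma$ for all $l\in\N$. Then for all $n\geq1$,
$$\|R^nx-R^{n+1}x\|\leq\gamma+\frac{6D}{\sqrt{(1-\alpha)n}}.$$
\end{proposition}

\begin{proof}
Write $R=(1-\alpha)id+\alpha T$ with $T$ nonexpansive, and put $x_l:=R^lx$. For integers $0\leq k\leq l$ and $\sigma\in\{0,1\}$, put
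$$u(k,l,0):=\|x_k-x_l\|,\qquad u(k,l,1):=\|x_k-Tx_l\|,\qquad M(k,l,\sigma):=\alpha(l-k)+\sigma.$$
Expanding $x_l$, respectively $x_k$, as a convex combination, we get that
\begin{align*}
u(k,l,0)&\leq(1-\alpha)u(k,l-1,0)+\alpha u(k,l-1,1)&&\text{if }k<l,\\
u(k,l,1)&\leq(1-\alpha)u(k-1,l,1)+\alpha u(k-1,l,0)&&\text{if }k>0.
\end{align*}
Consider the following Markov chain, started at $(n,n,1)$. It stops at the states $(k,k,0)$ and $(0,l,1)$. At any other state, it lowers $l$ by one if $\sigma=0$, lowers $k$ by one if $\sigma=1$, and then flips $\sigma$ with probability $\alpha$. It stops after at most $2n$ steps.

By the inequalities above, $u$ is a submartingale along the chain. From a non-stopping state with $\sigma=0$, $M$ changes by $-\alpha$ with probability $1-\alpha$ and by $1-\alpha$ with probability $\alpha$. For $\sigma=1$ the signs are reversed. Thus $M$ is a nonnegative martingale which starts at $1$, and until the chain stops its increments have absolute value at most $1$ and conditional variance $\alpha(1-\alpha)$.

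At the stopping states, $u(k,k,0)=0=M(k,k,0)$ and
$$\alpha u(0,l,1)\leq\alpha\|x-Tx\|+\alpha\|x-x_l\|\leq(D+\gamma)+\alpha(D+l\gamma)=(1+\alpha)D+\gamma M(0,l,1).$$
Let $P$ be the probability of stopping at a state with $\sigma=1$. By optional stopping,
$$\|x_n-x_{n+1}\|=\alpha u(n,n,1)\leq\gamma+(1+\alpha)DP.$$

Put $h:=\sqrt{\alpha(1-\alpha)n}$. We show that $P\leq2/h$ by a standard argument (cf. \cite[Chapter 17]{LevPerWil09}). We may assume that $h>1$. Let $\zeta$ be the first time at which the chain stops or $M\geq h$, and $M_\zeta$ the value of $M$ at that time. Then $\E M_\zeta=1$ and $0\leq M_\zeta\leq h+1$, so
$$\alpha(1-\alpha)\E\zeta=\E M_\zeta^2-1\leq h.$$
Reaching $k=0$ takes at least $n$ steps, so stopping with $\sigma=1$ forces $M_\zeta\geq h$ or $\zeta\geq n$. By Markov's inequality, $P\leq1/h+h/(\alpha(1-\alpha)n)=2/h$. Therefore
$$\|x_n-x_{n+1}\|\leq\gamma+\frac{2(1+\alpha)D}{\sqrt{\alpha(1-\alpha)n}}.$$
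To finish, apply this with $\alpha':=\max(\alpha,1/2)$ in place of $\alpha$, noting that $2(1+\alpha')/\sqrt{\alpha'}\leq3\sqrt2$ and $1-\alpha'\geq(1-\alpha)/2$.
\end{proof}

When the mapping is not averaged, we use the dual space a second time.

\begin{proposition}\label{prop-block}
Let $X$ be a Banach space with dual modulus $\eta$, $C\subseteq X$ be convex and $R:C\to C$ be dually strongly nonexpansive with constants $(m,\kappa)$. Let $x\in C$, $\eps>0$ and $\Theta\geq1$ be such that $\|R^lx-x\|\leq\eps(\Theta+l/2)$ for all $l\in\N$. Then $\|R^nx-R^{n+1}x\|\leq\eps$ for all
$$n\geq\frac{4\kappa}{m\,\eta\left(\frac1{128m\Theta}\right)}.$$
\end{proposition}

\begin{proof}
Put $x_i:=R^ix$ and $v_i:=x_{i+1}-x_i$. The sequence $(\|v_i\|)$ is nonincreasing.

Let $a\geq\eps$ and let $L\geq1$ be an integer with $aL\geq4\Theta\eps$. Put $\tau:=1/(16mL)$ and $J:=\lceil16\kappa\tau/\eta(\tau)\rceil$, so that
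\begin{equation}\label{eq-JL}
JL\leq\frac{32\kappa\tau L}{\eta(\tau)}=\frac{2\kappa}{m\,\eta(1/(16mL))}.
\end{equation}
We claim that $\|v_{n_0}\|\leq2a$ implies $\|v_{n_0+JL}\|\leq a$.

Put $n:=n_0+JL$ and assume that $\|v_n\|>a$. Choose $f_n$ of norm $1$ with $f_n(v_n)=\|v_n\|$. For $i=n-1,\ldots,n_0$, let $f_i$ be a pullback of $f_{i+1}$ under $R$ at $(x_{i+1},x_i)$. Then $f_i(v_i)=\|v_n\|>a$ for all these $i$, and $0\leq\|f_{n_0}\|\leq\ldots\leq\|f_n\|=1$. By the pigeonhole principle, there is a $k$ with $n_0\leq k\leq n-L$ and $\|f_{k+L}\|-\|f_k\|\leq1/J$. For $k\leq i<k+L$, summing \eqref{eq-dual} gives
$$\|f_i-f_k\|\leq Lm\tau+\frac{\kappa\tau}{\eta(\tau)J}\leq\frac18,$$
so $f_k(v_i)\geq f_i(v_i)-\|v_i\|/8>3a/4$. Summing over $i$,
$$\frac{3aL}4<\|x_{k+L}-x_k\|\leq\|x_L-x_0\|\leq\Theta\eps+\frac{L\eps}2\leq\frac{3aL}4.$$
This contradiction proves the claim.

Now choose $I\in\N$ with $4\Theta\leq2^I<8\Theta$. We have $\|v_0\|\leq\eps(\Theta+1/2)\leq2^{I+1}\eps$, so the claim applies successively for $j=0,\ldots,I$, with $a:=2^{I-j}\eps$ and $L:=2^j$. By \eqref{eq-JL} and the monotonicity of $\eta(t)/t$, we reach a step of norm at most $\eps$ at an index not exceeding
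$$\sum_{j=0}^I\frac{2\kappa}{m\,\eta(2^{-j}/(16m))}\leq\sum_{j=0}^I2^{j-I}\frac{2\kappa}{m\,\eta(2^{-I}/(16m))}\leq\frac{4\kappa}{m\,\eta(1/(128m\Theta))}.$$
\end{proof}

We can now state the rates.

\begin{theorem}\label{thm-main}
Let $\Theta$ be defined as in Proposition~\ref{prop-growth}. Define, for all suitable parameters and all $\eps>0$,
\begin{align*}
\Sigma_{\eta,m,\{\alpha_i\}_{i=1}^m,K,b}(\eps)&:=\left\lceil\frac{144\,\Theta\left(\eta,m,\max_i\frac1{1-\alpha_i},K,b,\eps\right)^2}{\prod_{i=1}^m(1-\alpha_i)}\right\rceil,\\
\Gamma_{\eta,m,\kappa,K,b}(\eps)&:=\left\lceil\frac{4\kappa}{m\,\eta\left(\frac1{128m\,\Theta(\eta,m,\kappa,K,b,\eps)}\right)}\right\rceil.
\end{align*}
Let $X$ be a uniformly smooth Banach space with dual modulus $\eta$ and $C\subseteq X$ be nonempty and convex. Let $m\geq1$ and let $R_1,\ldots,R_m:C\to C$ have the approximate fixed point bound $K$. Put $R:=R_m\circ\ldots\circ R_1$ and let $x\in C$ with $\|x\|\leq b$.
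\begin{enumerate}[(i)]
\item If each $R_i$ is $\alpha_i$-averaged, then $\Sigma_{\eta,m,\{\alpha_i\}_{i=1}^m,K,b}$ is a rate of asymptotic regularity for $(R^nx)$.
\item If $\kappa\geq1$ and each $R_i$ is either firmly nonexpansive or $\alpha_i$-averaged with $1/(1-\alpha_i)\leq\kappa$, then $\Gamma_{\eta,m,\kappa,K,b}$ is a rate of asymptotic regularity for $(R^nx)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\eps>0$. In case (i), put $\kappa:=\max_i1/(1-\alpha_i)$. In both cases, Proposition~\ref{prop-dual} shows that each $R_i$ is dually strongly nonexpansive with constants $(1,\kappa)$. By Proposition~\ref{prop-growth}, $\|R^lx-x\|\leq\eps(\Theta+l/2)$ for all $l$, where $\Theta:=\Theta(\eta,m,\kappa,K,b,\eps)$. For (i), use \eqref{eq-alpha} and Proposition~\ref{prop-walk} with $D:=\Theta\eps$ and $\gamma:=\eps/2$. For (ii), use Propositions~\ref{prop-dual}(iii) and~\ref{prop-block}.
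\end{proof}

Suppose that $\eta(t)=ct^s$ and that $K$ is constant, as it may be taken to be when each $R_i$ has a fixed point. Then, for $\eps\leq1$,
$$\Theta=O\left(m^{s-1}\eps^{-s}\right),\qquad\Sigma(\eps)=O\left(\frac{m^{2s-2}}{\prod_i(1-\alpha_i)}\,\eps^{-2s}\right),\qquad\Gamma(\eps)=O\left(m^{s^2-1}\eps^{-s^2}\right),$$
with implied constants depending only on $c$, $s$, $\kappa$, $K$ and $b$. The setting of \cite[Theorem 2.8]{Sip22} is that of a Hilbert space $X=C$, where $s=2$.

\section{Lower bounds}\label{sec:lower}

For a Banach space $X$ and $\eps>0$, let $\Sigma_X(\eps)\in\N\cup\{\infty\}$ be the least $n$ such that $\|R^n0-R^{n+1}0\|\leq\eps$ for every composition $R=R_2\circ R_1$ of two $(1/2)$-averaged self-mappings of $X$, each with a fixed point in the closed unit ball. Any uniform rate for $X$, evaluated at these parameters, dominates $\Sigma_X$. If $X$ is uniformly smooth, Theorem~\ref{thm-main}(i) with $b=0$ and $K\equiv1$ gives
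\begin{equation}\label{eq-upper}
\Sigma_X(\eps)\leq145\,\delta_{X^*}(\eps/8)^{-2}\qquad(0<\eps\leq1).
\end{equation}

All our examples are affine. If $R$ has linear part $A$, then $v_n:=R^{n+1}0-R^n0$ equals $A^nv_0$. Since $(\|v_n\|)$ is nonincreasing, one admissible example with $\|v_n\|>\eps$ shows that $\Sigma_X(\eps)>n$.

We write $(e_k)_{k\in\N}$ for the unit vectors of a sequence space, $S$ for the right shift, and $\beta_n:=((id+S)/2)^ne_0$. Thus $\beta_n$ is the binomial distribution with mean $n/2$ and variance $n/4$. The averaged shift is a familiar source of slowly converging iterations, see e.g. \cite[Section 2.4]{ComSotVai14}. In the next proof it is driven by a slow motion along an almost flat part of the dual sphere.

\begin{theorem}\label{thm-lower}
Let $X$ be a Banach space and $0<\eps\leq2^{-13}$. Then, with the convention $1/0=\infty$,
$$\Sigma_X(\eps)\geq\frac1{12\,\delta_{X^*}(2^{11}\eps)}\qquad\text{and}\qquad\Sigma_{X\oplus_2\ell_2}(\eps)\geq\frac1{144\,\delta_{X^*}(2^{11}\eps)^2}.$$
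\end{theorem}

\begin{proof}
Put $t:=2^{11}\eps\leq1/4$, so $\delta_{X^*}(t)\leq t/16$. Let $\theta\in(\delta_{X^*}(t),t/8]$ and $L:=\lfloor1/(12\theta)\rfloor+1$. We show that $\Sigma_X(\eps)\geq L$ and $\Sigma_{X\oplus_2\ell_2}(\eps)\geq L^2$. The theorem then follows by letting $\theta$ decrease to $\delta_{X^*}(t)$.

There are $f$, $g$ in the unit ball of $X^*$ with $\|f-g\|\geq t$ and $\|f+g\|>2-2\theta$. Hence there are unit vectors $u$, $y\in X$ with $f(u)$, $g(u)\in[1-2\theta,1]$ and $(f-g)(y)\geq3t/4$. Put
$$p:=\frac13\left(y-\frac{g(y)}{g(u)}u\right).$$
Then $\|p\|\leq1$, $g(p)=0$ and
$$f(p)=\frac13\left((f-g)(y)+g(y)\frac{g(u)-f(u)}{g(u)}\right)\geq\frac13\left(\frac{3t}4-\frac{2\theta}{1-2\theta}\right)\geq\frac t8.$$
On $X\oplus_2\ell_2$, define
$$T_1(x,h):=\left(\sqrt{1-\theta}\,f(x)u,\ \sqrt\theta\,f(x)e_0+Sh\right),\qquad T_2(x,h):=(p+g(x)u,\ h),$$
and $R_i:=(id+T_i)/2$. The mappings $T_1$, $T_2$ are nonexpansive, and they fix $(0,0)$ and $(p,0)$, respectively. Their first components do not depend on $h$, and so they also define an admissible example on $X$.

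Write $v_n=(w_n,h_n)$. Then $w_0=p/2$, $h_0=0$ and
$$w_{n+1}=A_2A_1w_n,\qquad h_{n+1}=\frac{id+S}2h_n+\frac{\sqrt\theta}2f(w_n)e_0,$$
where $A_1w:=(w+\sqrt{1-\theta}f(w)u)/2$ and $A_2w:=(w+g(w)u)/2$. Put $\mu(w):=\min(f(w),g(w))$ and $\lambda:=1-3\theta$, so that $0<\lambda\leq\sqrt{1-\theta}\,(1-2\theta)$. If $\mu(w)\geq0$, then $\mu(A_iw)\geq\lambda\mu(w)$ for both $i$. Also, $\mu(A_1w_0)\geq\lambda f(w_0)/2$ and $f(w_0)\geq t/16$. It follows that $f(w_k)\geq\lambda^{2k}t/32>0$ for all $k$. Since $\lambda^{2k}\geq1-6k\theta$,
$$f(w_k)\geq\frac t{64}\qquad(0\leq k<L).$$
In particular, $\|w_{L-1}\|>\eps$, so $\Sigma_X(\eps)\geq L$.

Now put $n:=L^2$. Solving the recursion gives
$$h_{n+1}=\frac{\sqrt\theta}2\sum_{k=0}^nf(w_k)\beta_{n-k},$$
a sum of nonnegative sequences. For $0\leq k<L$, Chebyshev's inequality shows that $\beta_{n-k}$ gives mass at least $3/4$ to the interval $(n/2-3L/2,\,n/2+L)$. This interval contains at most $3L$ integers. By the Cauchy--Schwarz inequality and $\theta L\geq1/12$,
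$$\|h_{n+1}\|\geq\frac1{\sqrt{3L}}\cdot\frac{\sqrt\theta}2\cdot L\cdot\frac t{64}\cdot\frac34=\frac{3t}{512}\sqrt{\frac{\theta L}3}\geq\frac t{1024}>\eps.$$
Thus $\Sigma_{X\oplus_2\ell_2}(\eps)\geq L^2$.
\end{proof}

Together with \eqref{eq-upper}, the first inequality yields the following characterization.

\begin{corollary}
Let $X$ be a Banach space. Then $\Sigma_X$ is everywhere finite if and only if $X$ is uniformly smooth. It is bounded by a polynomial in $1/\eps$ if and only if $X$ has a dual modulus of the form $ct^s$.
\end{corollary}

The second inequality shows that \eqref{eq-upper} is optimal for every modulus, up to equivalence. Indeed, by a theorem of Figiel and Pisier \cite[Theorem 1.e.9]{LinTza79}, for every Banach space $Y$ there is a $c\in(0,1)$ with $\delta_{L^2(Y)}(t)\geq c\,\delta_Y(ct)$. The dual of $W:=X\oplus_2\ell_2$ contains $X^*$ and embeds isometrically into $L^2(X^*)$, so $c\,\delta_{X^*}(ct)\leq\delta_{W^*}(t)\leq\delta_{X^*}(t)$. Hence, for uniformly smooth $X$ and small $\eps$,
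$$\frac{c^2}{144}\,\delta_{W^*}(2^{11}\eps/c)^{-2}\leq\Sigma_W(\eps)\leq145\,\delta_{W^*}(\eps/8)^{-2}.$$
We do not claim that \eqref{eq-upper} is attained in each individual space. It is, however, attained in the Lebesgue spaces.

\begin{proposition}\label{prop-Lq}
Let $1<q<\infty$ and $s:=\max(2,q/(q-1))$. Then $\Sigma_{L^q[0,1]}(\eps)$ has exact order $\eps^{-2s}$ as $\eps\to0$.
\end{proposition}

\begin{proof}
The upper bound is \eqref{eq-upper}. Let $s':=\min(2,q)$ be the exponent conjugate to $s$. There are unit vectors $(u_k)_{k\in\N}$ and linear contractions $U$, $V$ on $L^q[0,1]$ such that
$$Uu_k=u_{k+1},\qquad Vu_0=-u_0,\qquad Vu_{k+1}=u_{k+1},\qquad\Big\|\sum_kc_ku_k\Big\|_q\geq\Big(\sum_k|c_k|^{s'}\Big)^{1/s'}$$
for all $k$ and all finitely supported $(c_k)$. For $q\leq2$, take normalized indicators of disjoint sets. Their closed span is isometric to $\ell_q$ and is the range of a contractive projection, through which we define $U$ and $V$. For $q\geq2$, identify the space with $L^q(\{-1,1\}^\N)$ and take the coordinate functions. Then $U$ is induced by the shift, $V$ by changing the sign of coordinate $0$, and the inequality holds because $\|\cdot\|_q\geq\|\cdot\|_2$.

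Put $R_1:=(id+U)/2$ and $R_2x:=u_0+(x+Vx)/2$. These are $(1/2)$-averaged and fix $0$ and $u_0$, respectively. We have $v_0=u_0$, $v_1=u_1/2$ and, in general, $v_{n+1}=\frac12\sum_k\beta_n(k)u_{k+1}$. For $n\geq1$, $\beta_n$ gives mass at least $3/4$ to a set of at most $3\sqrt n$ integers. By H\"older's inequality, $\|v_{n+1}\|\geq\frac38(3\sqrt n)^{-1/s}$.
\end{proof}

We turn to the second rate. The degree $s^2$ is attained already by alternating between two affine retractions.

\begin{theorem}\label{thm-fne}
Let $s\geq2$. There are a Banach space $X$ with dual modulus $t\mapsto(t/18)^s/s$ and affine, idempotent, firmly nonexpansive mappings $R_1$, $R_2:X\to X$, each with a fixed point in the closed unit ball, such that $R:=R_2\circ R_1$ satisfies, for all $n\geq1$,
$$\|R^n0-R^{n+1}0\|\geq\frac1{50}\,n^{-1/s^2}.$$
\end{theorem}

\begin{proof}
{\it Step 1: a sequence space.} For a real sequence $z=(z_k)_{k\in\N}$, put $(Bz)_k:=z_{k+1}$ and $\Delta:=B-id$. Let $Z$ be the space of those $z$ for which
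$$\|z\|^s:=\sum_{k,j\in\N}\binom{k+j}j|(\Delta^jz)_k|^s<\infty.$$
It is isometric to a closed subspace of $\ell_s(\N^2)$. Pascal's rule gives
\begin{equation}\label{eq-pascal}
\|z\|^s=|z_0|^s+\|Bz\|^s+\|\Delta z\|^s.
\end{equation}
In particular, $B$ is a contraction, $\|z-B^2z\|\leq2\|\Delta z\|$ and $|z_1|\leq|z_0|+\|\Delta z\|$.

{\it Step 2: for each $N\geq1$ there is a $z\in Z$ with $z_N\geq15/16$ and $\|z\|\leq9N^{1/s^2}$.} Put $\lambda:=1-1/(16N)$, $\theta:=N^{-1/s}/16$ and
$$c_{j,k}:=\frac1{2\theta}\int_{-\theta}^\theta(\lambda e^{i\omega}-1)^je^{i(k-N)\omega}\,d\omega,\qquad z_k:=\lambda^kc_{0,k}.$$
The sequence $z$ is real, $z_N=\lambda^N\geq15/16$, and $(\Delta^jz)_k=\lambda^kc_{j,k}$. For $|\omega|\leq\theta$ we have $|\lambda e^{i\omega}-1|\leq(1-\lambda)+\theta\leq2\theta$. Thus $|c_{j,k}|\leq(2\theta)^j$ and, by Bessel's inequality, $\sum_k|c_{j,k}|^2\leq(\pi/\theta)(2\theta)^{2j}$. As $s\geq2$,
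$$\sum_k|c_{j,k}|^s\leq\frac\pi\theta(2\theta)^{sj}\leq\frac\pi\theta(64N)^{-j}.$$
By the binomial theorem, $\binom{k+j}j\lambda^{sk}\leq\binom{k+j}j\lambda^k\leq(1-\lambda)^{-j}=(16N)^j$. Therefore
$$\|z\|^s\leq\frac\pi\theta\sum_{j\in\N}4^{-j}=\frac{64\pi}3N^{1/s}\leq9^sN^{1/s}.$$

{\it Step 3: the space.} For $\xi=(y,z,r)\in Y:=Z\times Z\times\R$, put
\begin{align*}
\|\xi\|_{(1)}^s&:=\|y\|^s+4^{-s}\|z-By\|^s+4^{-s}|r-y_0|^s,\\
\|\xi\|_{(2)}^s&:=\|z\|^s+4^{-s}\|y-Bz\|^s+4^{-s}|r|^s,
\end{align*}
and $\|\xi\|:=\max(\|\xi\|_{(1)},\|\xi\|_{(2)})$. If $\|\xi\|_{(1)}\leq1$, then $\|y\|\leq1$, $\|z\|\leq5$ and $|r|\leq5$. If $\|\xi\|_{(2)}\leq1$, then $\|z\|\leq1$, $\|y\|\leq5$ and $|r|\leq4$. In either case the other norm is at most $9$. So $\|\xi\|\leq9\|\xi\|_{(i)}$ for both $i$, and $Y$ is a Banach space.

Each $(Y,\|\cdot\|_{(i)})$ embeds isometrically into $\ell_s$, so it satisfies Clarkson's inequality
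$$\left\|\frac{\xi+\xi'}2\right\|_{(i)}^s+\left\|\frac{\xi-\xi'}2\right\|_{(i)}^s\leq\frac{\|\xi\|_{(i)}^s+\|\xi'\|_{(i)}^s}2.$$
If $\|\xi\|$, $\|\xi'\|\leq1$ and $\|\xi-\xi'\|\geq t$, this gives $\|(\xi+\xi')/2\|_{(i)}^s\leq1-(t/18)^s$ for both $i$. Hence $\delta_Y(t)\geq(t/18)^s/s$. In particular, $Y$ is reflexive, and $X:=Y^*$ has the stated dual modulus.

{\it Step 4: the mappings.} Define linear projections on $Y$ by
$$P_1(y,z,r):=(y,By,y_0),\qquad P_2(y,z,r):=(Bz,z,0).$$
We have $\|P_1\xi\|_{(1)}=\|y\|$ and $\|P_2\xi\|_{(2)}=\|z\|$. By \eqref{eq-pascal} and the inequalities following it,
\begin{align*}
\|P_1\xi\|_{(2)}^s&=\|By\|^s+4^{-s}\|y-B^2y\|^s+4^{-s}|y_0|^s\leq\|y\|^s,\\
\|P_2\xi\|_{(1)}^s&=\|Bz\|^s+4^{-s}\|z-B^2z\|^s+4^{-s}|z_1|^s\leq\|Bz\|^s+2^{1-s}\|\Delta z\|^s+2^{-s}|z_0|^s\leq\|z\|^s.
\end{align*}
Thus $\|P_1\xi\|=\|y\|\leq\|\xi\|$ and $\|P_2\xi\|=\|z\|\leq\|\xi\|$.

Let $p\in X$ be the functional $(y,z,r)\mapsto r/4$, so $\|p\|\leq1$ and $P_2^*p=0$. Put $R_1:=P_1^*$ and $R_2x:=p+P_2^*x$. These mappings are idempotent and fix $0$ and $p$, respectively. They are firmly nonexpansive, because their linear parts are contractive projections.

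We have $v_0=p$, so $v_n=p\circ(P_1P_2)^n$. Given $n\geq1$, take $z$ from Step 2 for $N:=2n-1$, and put $\xi:=(Bz,z,0)$. Then $\|\xi\|=\|z\|$ and, by induction, $(P_1P_2)^n\xi=(B^{2n-1}z,B^{2n}z,z_{2n-1})$. Consequently,
$$\|v_n\|\geq\frac{z_N}{4\|z\|}\geq\frac{15}{576}(2n)^{-1/s^2}\geq\frac1{50}\,n^{-1/s^2}.$$
\end{proof}

For $(1/2)$-averaged factors, $\Sigma$ has degree $2s$ and a constant exponential in $m$, while $\Gamma$ has degree $s^2$ and a constant polynomial in $m$. Our last result shows that, for $s>2$, no rate can have both the smaller degree and the smaller constant.

\begin{corollary}
Let $s\geq2$, let $X$ be as in Theorem~\ref{thm-fne} and let $0<\sigma<s^2$. Let $(c_m)$ be such that $\|R^n0-R^{n+1}0\|\leq\eps$ whenever $0<\eps\leq1$, $n\geq c_m\eps^{-\sigma}$ and $R$ is a composition of $m$ self-mappings of $X$, each $(1/2)$-averaged and with a fixed point in the closed unit ball. Then there is a $c>0$ such that, for all large $m$,
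$$c_m\geq c\cdot2^{(1-\sigma/s^2)m/4}.$$
\end{corollary}

\begin{proof}
We keep the notation of the previous proof. Let $m$ be so large that $n:=\lfloor2^{m/4}/50\rfloor\geq1$, and put $l:=\lceil\log_2(500n^2)\rceil$, so $2l\leq m$. Put
$$R':=\left(\frac{id+R_2}2\right)^l\circ\left(\frac{id+R_1}2\right)^l.$$
After padding with identity mappings, $R'$ is a composition of $m$ mappings of the required kind. Since $R_i$ is affine and idempotent, $((id+R_i)/2)^l=R_i+2^{-l}(id-R_i)$. The linear part of this mapping is a contraction within $2^{1-l}$ of $P_i^*$, and $R'0=(1-2^{-l})p$. Hence $v_n':=(R')^{n+1}0-(R')^n0$ satisfies
$$\|v_n'-v_n\|\leq(4n+1)2^{-l}\leq\frac1{100n},$$
so $\|v_n'\|\geq n^{-1/s^2}/100$. Taking $\eps:=n^{-1/s^2}/101$, we must have $n<c_m\eps^{-\sigma}$, that is, $c_m>101^{-\sigma}n^{1-\sigma/s^2}$.
\end{proof}

\end{document}
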